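# Correcting a Density Estimator Costs No Precision: A Pointwise Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A density estimate whose positive part has mass at least 1 can often be made a bona fide density by subtracting a constant and cutting at zero. Glad, Hjort and Ushakov proved that, for bounded and square integrable estimates, this is always possible and never increases the integrated squared error. This note derives their theorem by integrating one inequality between real numbers, with no iteration and no Hilbert space projection. The same inequality supplies the integrability needed to define the correction. Boundedness is not required, square integrability may be assumed either of the estimate or of its error, and the true density is arbitrary.

*Key words:* bona fide densities, density estimation, integrated squared error, pointwise inequality

## 1. Introduction and summary

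Many accurate density estimators, such as those built from higher-order kernels, the sinc kernel or orthogonal series, can take negative values or have the wrong total mass. One would like to repair such an estimator $\hat f_n$ of a density $f$ without increasing its integrated squared error,

$$
\mathrm{ISE}(\hat f_n)=\int(\hat f_n-f)^2\,dx,
$$

or the expected value of this error, the MISE. Write $a_+=\max(0,a)$. For estimators with $\int(\hat f_n)_+\,dx\ge 1$, which they call case 1, Glad et al. (2003) proposed

$$
\tilde f_n(x)=\{\hat f_n(x)-\xi\}_+,\qquad\text{with }\xi\text{ determined by }\int\tilde f_n\,dx=1. \tag{1}
$$

Their main result, theorem 1 of that paper, is that $\mathrm{ISE}(\tilde f_n)\le\mathrm{ISE}(\hat f_n)$ whenever such an $\hat f_n$ is bounded and square integrable.

Two routes to this result are available. The original proof uses an infinite sequence of truncations and shifts, related to the algorithm of Gajek (1986). The other route, the shortest that I know of, views (1) as an $L^2$ projection. Vandermeulen & Scott (2014, lemmas 1 and 2) give the projection argument for a square integrable density multiplied by a constant greater than 1, and it can be adapted to the general case. Its finite-dimensional counterpart is projection onto the simplex; see, for example, Wang & Carreira-Perpiñán (2013). Tenkorang et al. (2026, proposition 5) restate the theorem for $\hat f_n\in L^1\cap L^2$ and $f\in L^2$.

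The proof given here compares the two squared errors at each point, up to a term whose integral is zero. Section 2 contains the pointwise inequality and the theorem, with weaker conditions than the original ones. Section 3 gives two examples and compares the proof with the earlier ones. Some remarks follow in section 4, and the integration that finishes the proof is in the appendix.

## 2. The correction and its error for case 1

Everything rests on the following inequality.

**Lemma**

*Let $a$ be real, let $b\ge0$ and $z\ge0$, and put $u=(a-z)_+$. Then*

$$
(u-b)^2+2zu\;\le\;(a-b)^2+2zb. \tag{2}
$$

*Proof.* The right side minus the left side equals $z^2$ if $a\ge z$, and $a^2+2b(z-a)$ if $a<z$. ∎

Let us first see that (1) is well defined. Let $g$ be a measurable real function with $\int g_+\,dx\ge1$, and suppose that $g-h$ is square integrable for $h=0$ or for $h=f$. With $m$ denoting Lebesgue measure, Tonelli's theorem gives, for real $z$,

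$$
\psi(z):=\int(g-z)_+\,dx=\int_z^\infty m\{g>t\}\,dt .
$$

This is finite for $z>0$, since $2z(g-z)_+\le(g-h)^2+2zh$ by (2). Being a convergent tail integral, $\psi$ is continuous on $(0,\infty)$, tends to 0 at infinity, and increases to $\psi(0)\in[1,\infty]$ as $z\downarrow0$. Hence $\psi(\xi)=1$ for some $\xi\ge0$. There is no second real solution: between two solutions the non-increasing function $m\{g>t\}$ would have to vanish, making $\psi$ zero at the larger one.

**Theorem**

*Let $f$ be any probability density on the real line, and let $\hat f_n$ be an estimator for which, almost surely,*

*(i) at least one of $\hat f_n$ and $\hat f_n-f$ is square integrable, and*

*(ii) $1\le\int(\hat f_n)_+\,dx\le\infty$.*

*Then, for every $n$, almost surely, (1) determines a unique $\xi$, this $\xi$ is non-negative, and*

$$
\int(\tilde f_n-f)^2\,dx\;\le\;\int(\hat f_n-f)^2\,dx. \tag{3}
$$

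A bounded, square integrable estimator satisfies (i), so this contains theorem 1 of Glad et al. (2003). The proof is completed in the appendix.

Taking expectations gives $\mathrm{MISE}(\tilde f_n)\le\mathrm{MISE}(\hat f_n)$ under the same conditions. Here $\hat f_n$ is, as usual, jointly measurable in $x$ and the data. The level $\xi$ is then a random variable, because $\xi\le z$ exactly when $\psi(z)\le1$.

## 3. Illustrations and comparison

### 3.1. Two small examples

The first example shows why (2) needs its linear terms. Let $f$ be uniform on $(0,1)$, and let the estimate equal 2 on the left half of this interval, 1 on the right half and 0 elsewhere. Then $\xi=1/2$. On the right half the correction raises the squared error from 0 to $1/4$, so it is not an improvement at every point. Inequality (2) bounds the local increase by $2\xi(f-\tilde f_n)$. This bound is $1/2$ on the right half and $-1/2$ on the left half, and it integrates to zero. The ISE falls from $1/2$ to $1/4$.

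The second example uses the weaker condition (i). Let $f(x)=1/(2\sqrt x)$ on $(0,1)$ and let $c>0$. Let the estimate equal $f(x)+c$ on $(0,1)$, $c/x$ for $x\ge1$, and 0 for $x\le0$. It is neither bounded, integrable nor square integrable, but its ISE is $2c^2$, so the theorem applies. Here $\xi=c$, and the correction returns $f$ itself.

### 3.2. Comparison with earlier proofs

Write $g$ for a realization of $\hat f_n$ and $p=(g-\xi)_+$ for its correction.

Glad et al. (2003) begin with a separate integrability lemma and the existence of $\xi$. They then restrict attention to a large set of finite measure, on which they alternately truncate and shift $g$. They find a formula for the iterates by induction, show that the shifts are summable, and pass to the limit. A second limit, which uses boundedness, lets the set grow to the whole line. Of these steps only the existence of $\xi$ has a counterpart here.

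To obtain the full theorem by the projection argument, one proceeds as follows.

- (a) Show that $(g-z)_+$ is integrable for $z>0$, although $g$ need not be, and find $\xi$ by the intermediate value theorem.
- (b) Dispose of the case $f\notin L^2$, and check that $p\in L^2$, so that inner products can be formed.
- (c) Prove the variational inequality $\langle f-p,\,g-p\rangle\le0$, using that $g-p\le\xi$ with equality where $p>0$. This is the computation of Vandermeulen & Scott (2014).
- (d) Turn this into a comparison of distances, by expanding $\|g-f\|^2$ or by using that projection onto a closed convex set is non-expansive. The second option requires a closure, since the densities in $L^2$ do not form a closed set.

In the present proof, the one-line lemma gives the integrability in (a), and integrating it replaces both (c) and (d). Step (b) disappears. All four terms of (2) are non-negative, so they can be integrated without knowing whether the integrals are finite. This is also why the second example above needs no extra work.

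The two arguments are related, and the saving over the projection proof is naturally smaller than that over the original one. Inequality (2) is a pointwise form of (c) and (d) together, with $2z$ as a Lagrange multiplier for the mass constraint. Adding a multiplier term so that a comparison holds pointwise is an old device, familiar from the proof of the Neyman–Pearson lemma. The intermediate value argument for $\xi$ appears in both earlier proofs.

## 4. Concluding remarks

1. The proof of the lemma identifies the gap in (2) as $\min(a,z)^2+2b(z-a)_+$. Keeping this term in the integration gives, under the conditions of the theorem, the exact gain:
$$
\mathrm{ISE}(\hat f_n)=\mathrm{ISE}(\tilde f_n)+\int\min(\hat f_n,\xi)^2\,dx+2\int f\,(\xi-\hat f_n)_+\,dx .
$$
Since $\min(\hat f_n,\xi)=\hat f_n-\tilde f_n$, a finite ISE is strictly reduced unless the estimate already equals a density almost everywhere.

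2. Nothing is assumed about how the data were generated, and no special property of the real line is used. The theorem and its proof hold unchanged for densities with respect to any $\sigma$-finite measure, including multivariate and discrete ones.

3. The lemma also covers corrections of the form studied by Gajek (1986). Let $w$ be a positive, finite weight function, and suppose that $p=(g-\alpha/w)_+$ integrates to 1 for some $\alpha\ge0$. Apply (2) with $a=g(x)$, $b=f(x)$ and $z=\alpha/w(x)$, multiply by $w(x)$ and integrate. The result is $\int(p-f)^2w\,dx\le\int(g-f)^2w\,dx$.

## Appendix

*Proof of the theorem.* Fix a realization satisfying (i) and (ii). Section 2 showed that $\xi$ exists, is unique and is non-negative. By (2), at every point,

$$
(\tilde f_n-f)^2+2\xi\tilde f_n\;\le\;(\hat f_n-f)^2+2\xi f .
$$

All terms are non-negative, and both $\tilde f_n$ and $f$ have integral 1. Integration therefore gives $\mathrm{ISE}(\tilde f_n)+2\xi\le\mathrm{ISE}(\hat f_n)+2\xi$, which is (3). ∎
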